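# Generalized Bayes for Treatment Rules: Sharp Nuisance Rates without Bernstein–von Mises

Claude

*Autonomous unpublished manuscript*

## Abstract

Javurek, Frauen, Wang and Feuerriegel showed that a generalized posterior built from a cross-fitted Neyman-orthogonal loss approaches its oracle counterpart in total variation when the nuisances converge faster than $n^{-1/4}$. Their proof needs a smooth loss, a regular prior and a Gaussian limit. We determine how far this conclusion extends to *treatment rules* under the doubly robust welfare loss, which is not smooth. We assume strong overlap, outcome noise that is a Gaussian plus a bounded term, and sup-norm errors $r_m$ and $r_e$ for the outcome regressions and the propensity score. For every class of VC dimension $d\le n$, and every prior and learning rate chosen in advance, the expected total variation distance is at most a constant times
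$$(r_m+r_e)\,d\,\{1+\log(n/d)\}+r_mr_e\sqrt{nd}.$$
For each $d\le n/8$, we give a class on which, at large learning rates, no procedure improves this bound (capped at one) by more than a constant factor. The logarithm also matters at fixed learning rates. For threshold rules with a uniform prior in a randomized trial, the oracle posterior can be recovered in the minimax sense if and only if $r_m\log n\to0$. Finally, for fixed $d$, under a margin condition with exponent $\kappa$ and a prior mass condition, the exponent $1/4$ improves to $1/(2\kappa+4)$ up to logarithms, and no further.

## 1 Introduction

Many causal analyses end with a decision about whom to treat. The estimand is then a rule that maps covariates to treatments. A generalized posterior over rules lets the analyst state prior preferences among them and report which rules remain plausible. In observational studies, its loss contains estimated nuisances, so it matters whether the posterior reflects the data or the errors in those estimates.

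Javurek et al. [1] formalize this question for general causal estimands. They compare the *feasible* posterior, which uses estimated nuisances, with the *oracle* posterior, which uses the true ones. For orthogonal losses and nuisance error $r_n$, they prove
$$\mathrm{TV}(q_{n,\mathrm{fe}},q_{n,\mathrm{or}})=O_P(\sqrt n\,r_n^2)+o_P(1).\tag{1}$$
Their framework admits any identified estimand that minimizes a loss. Their theorem, however, compares two Bernstein–von Mises (BvM) approximations, and this argument is unavailable for the piecewise constant welfare loss.

In this paper, we find the ***minimax rate of posterior stability for treatment rules***. Throughout, we assume strong overlap, sup-norm nuisance bounds and Gaussian-plus-bounded outcome noise (Section 3).

• **Generality.** Stability requires no Gaussian limit, no unique optimal rule and no condition on the prior. It is also uniform in the learning rate. For a fixed VC class, $r_n=o(n^{-1/4})$ still suffices.

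• **A limit to double robustness.** With a known propensity score, any consistent outcome model gives a stable posterior for the average treatment effect (ATE). For threshold rules, we give a randomized trial with a consistent outcome model in which the feasible and oracle posteriors become mutually singular.

• **Slower nuisance rates.** If few units have effects near zero and the prior charges nearly optimal rules, rates slower than $n^{-1/4}$ suffice.

Our main **contributions** are: **(1)** an upper bound for all VC classes, priors and learning rates (Theorem 1); **(2)** lower bounds for all procedures, which match it at large learning rates and identify the exact threshold in a randomized trial at fixed learning rates (Theorems 2 and 3); and **(3)** the optimal nuisance exponent under a margin condition (Theorem 4).

## 2 Related Work

**Generalized Bayesian inference:** Loss-based updating [2] has a BvM theory for regular losses [3], on which [1] builds. Discontinuous losses are studied in [4, 5]. Gibbs posteriors over treatment rules are developed, with regret bounds, in [6, 7], and [8] gives regret guarantees for a nonparametric Bayesian approach. *However, the results for non-regular losses concern contraction, limit laws or regret. They do not bound the total variation distance to a posterior with known nuisances.*

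**Policy learning:** Empirical welfare maximization [9] with doubly robust scores attains the oracle order of regret under product-rate conditions [10, 11]. Margin conditions give faster regret rates [9, 12, 13], and these rates suggest the exponent in Theorem 4. *Two rules can have similar regret and still treat different units.* Theorem 1 bounds the probability that the feasible and oracle maximizers differ on even one sampled unit.

**Stability of binary optimization:** Isolation lemmas and smoothed stability radii protect the maximizer of a noisy linear objective against every sufficiently small perturbation [14, 15]. Closest to our upper bound, Devroye, Lugosi and Neu [16] use a Gaussian shift to bound the probability that the maximizer changes. For binary vectors of length $n$ and weight $k$, unit noise and a perturbation $\Delta$, their bound has order $k\|\Delta\|_\infty\sqrt{\log n}+k\|\Delta\|_\infty^2$. *For treatment rules, $k$ is typically of order $n$, so this requires $\|\Delta\|_\infty=o(1/n)$.* We also use a Gaussian shift, but choose it by projecting onto a cone. For centered perturbations with independent coordinates, the resulting bound depends only on the logarithm of the number of candidates.

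**Lower bounds and random walks:** Our lower bounds use the structure-agnostic formulation and mixtures over random signs of [17, 18]. Cator [19] showed that two imperfectly correlated Brownian motions share no local maximum. Lemma 4 is a quantitative analogue for random walks. It applies Feller's cyclic argument [20, Ch. XII] to ladder epochs in a cone, as considered in [21]. Lemma 5 is a standard fluctuation estimate, of the kind behind Golosov localization [22].

**Research gap:** To our knowledge, no earlier result gives the nuisance accuracy needed for total variation stability of a posterior over treatment rules.

## 3 Problem Setup

**Notation:** We write $|\cdot|$ for the Euclidean norm of a vector and $\circ$ for the coordinatewise product. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the constants $B$ and $K$ introduced below.

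**Setting:** We observe $n$ independent copies of $O=(X,A,Y)$, with $A\in\{0,1\}$. Let $e(x)=P(A=1\mid X=x)$ and $m_a(x)=\mathbb E[Y\mid X=x,A=a]$. We take the $m_a$ to be bounded, although no constant depends on their bound. Under the usual back-door assumptions, $\tau=m_1-m_0$ is the conditional average treatment effect.

**Estimand:** A rule is a function $\theta:\mathcal X\to\{0,1\}$, and the target is a maximizer of $\mathbb E[\tau(X)\theta(X)]$ over a class $\Theta$. We assume that $(\theta,x)\mapsto\theta(x)$ is measurable and that $\Theta$ has VC dimension at most $d$, where $1\le d\le n$. Set
$$L=d\,\{1+\log(n/d)\}.$$
By the Sauer–Shelah lemma, $\Theta$ labels any $n$ points in at most $\exp(L)$ ways.

**Estimation:** The doubly robust score is
$$\Gamma=m_1(X)-m_0(X)+w\,\{Y-m_A(X)\},\qquad w=\frac{A}{e(X)}-\frac{1-A}{1-e(X)},$$
and the welfare loss is $-\Gamma\,\theta(X)$. We write $\hat\Gamma$ and $\hat w$ for the versions with estimated nuisances. The conditional bias of $\hat\Gamma$ is a product of nuisance errors (see Eq. (5)), so this loss is Neyman orthogonal.

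**Assumptions:** Fix $B\ge4$.

- **(A1) Overlap.** $1/B\le e\le1-1/B$.
- **(A2) Outcome noise.** $Y=m_A(X)+\sigma_A(X)Z+\zeta$, where $Z\sim\mathcal N(0,1)$ is independent of $(X,A,\zeta)$. Here $1/B\le\sigma_a\le B$, $|\zeta|\le B$ and $\mathbb E[\zeta\mid X,A]=0$.
- **(A3) Nuisances.** The sample is split into fixed folds $I_1,\dots,I_K$. The estimates used on $I_k$ are fitted without $I_k$. They satisfy $1/B\le\hat e\le1-1/B$, $\max_a\|\hat m_a-m_a\|_\infty\le r_m$ and $\|\hat e-e\|_\infty\le r_e$.

If the error bounds in (A3) fail with probability $\delta$, our upper bounds increase by at most $\delta$. To see this, replace each offending estimate by the truth.

■ **Example (threshold rules).** Divide $[0,1]$ into $d$ equal groups and give each its own cutoff:
$$\theta_t(x)=\sum_{l=1}^d\mathbb 1\Big\{\frac{l-1}{d}<x\le\frac{l-1+t_l}{d}\Big\},\qquad t\in[0,1]^d.$$
This class $\Theta_d$ has VC dimension $d$. Its *uniform prior* is the uniform law of $t$.

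## 4 Why the standard analysis fails for treatment rules

**(1) There is no local quadratic expansion.** For $\Theta_1$, the empirical loss is a step function whose jumps form a random walk. In the example of Theorem 3, most posterior mass lies in a bounded number of gaps between adjacent covariates.

**(2) The perturbation is large.** In the same example, outcome-model error $r$ changes the log posterior by a random function of size $r\sqrt n$. Bounding this function uniformly would demand a better-than-parametric nuisance rate.

**(3) The perturbation depends on the noise.** Propensity errors multiply the outcome noise. Cross-fitting also makes the errors on each fold depend on the noise in the other folds.

## 5 Stability of generalized posteriors over rules

We define the posteriors in §5.1, outline the argument in §5.2 and state the results in §5.3.

### 5.1 Oracle and feasible posteriors

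Fix a prior $\pi$ on $\Theta$ and a learning rate $\omega\in(0,\infty)$. Both may depend on $n$, but not on the data. For $y\in\mathbb R^n$, define
$$q_y(d\theta)\propto\exp\Big\{\omega\sum_{i=1}^ny_i\,\theta(X_i)\Big\}\,\pi(d\theta).$$
The construction of [1] gives $q_{n,\mathrm{or}}=q_\Gamma$ and $q_{n,\mathrm{fe}}=q_{\hat\Gamma}$.

### 5.2 Approach

The Gumbel-max identity expresses a posterior draw as the maximizer of a linear function on a subset of $\{0,1\}^n$. The prior and the learning rate enter only through additive offsets. We bound the probability that the maximizer changes, uniformly over all offsets. The geometric input is that binary vectors form no obtuse angles:
$$\langle v-u,\;v-u'\rangle\ge0\qquad\text{for all }u,u',v\in\{0,1\}^n.\tag{2}$$

### 5.3 Theoretical results

Our question is: *How accurate must the nuisances be for any procedure to reproduce the oracle posterior over rules?* Define
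$$\varepsilon_n=(r_m+r_e)\,L+r_mr_e\sqrt{nd}.$$

**Theorem 1 (Stability for every prior and learning rate).** *Under (A1)–(A3), for every $\pi$ and $\omega$,*
$$\mathbb E\,\mathrm{TV}(q_{n,\mathrm{fe}},q_{n,\mathrm{or}})\le C\varepsilon_n.$$
*The same bound holds for the probability that the maximizers of $\sum_i\hat\Gamma_i\theta(X_i)$ and $\sum_i\Gamma_i\theta(X_i)$ over $\Theta$ treat different subsets of the $n$ units.*

*Proof.* See Appendix A.2.

**Practical implications.** For fixed $d$ and $r_m,r_e\le r_n$, the bound is $O(\sqrt n\,r_n^2+r_n\log n)$. This has the form of (1), with an explicit remainder. Uniformity in $\omega$ has no counterpart for the ATE. There, a flat prior gives two normal posteriors with variance $1/(\omega n)$, and if their centers differ, their distance tends to one as $\omega\to\infty$.

For the lower bound, take $\Theta_d$ with its uniform prior. Let $\mathcal P$ contain the laws with $X$ uniform on $[0,1]$ that satisfy (A1), (A2), $\max_a\|m_a\|_\infty\le r_m$ and $\|e-\frac12\|_\infty\le r_e$. The estimates $\hat m_a=0$ and $\hat e=\frac12$ then satisfy (A3). Define
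$$\mathfrak R_{n,d}(\omega)=\inf_Q\ \sup_{P\in\mathcal P}\ \mathbb E_P\,\mathrm{TV}(Q,q_{n,\mathrm{or}}),$$
where $Q$ ranges over all measurable maps from the data to distributions on $\Theta_d$.

**Theorem 2 (Matching lower bound).** *For $n\ge8d$ and $r_m,r_e\in[0,\frac14]$,*
$$c\min\{1,\varepsilon_n\}\le\liminf_{\omega\to\infty}\mathfrak R_{n,d}(\omega)\le\sup_{\omega>0}\mathfrak R_{n,d}(\omega)\le C\min\{1,\varepsilon_n\}.$$

*Proof.* See Appendix A.4.

Thus no term in Theorem 1 can be improved, even by a different algorithm. The logarithm remains necessary when $\omega$ is held fixed, as it is in [1].

**Theorem 3 (A logarithmic threshold in randomized trials).** *Fix $\omega>0$ and take $\Theta_1$ with its uniform prior.*

*(a) Let $X\sim\mathrm{Unif}[0,1]$, $A\sim\mathrm{Bernoulli}(\frac12)$ and $Y\sim\mathcal N(0,1)$ be independent. Use $\hat e=\frac12$ and $\hat m_0=\hat m_1=-r$, with $0<r\le\frac14$. Then, with $C_\omega$ depending only on $\omega$,*
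$$\mathbb E\,\mathrm{TV}(q_{n,\mathrm{fe}},q_{n,\mathrm{or}})\ge\frac{c\,r\log n}{1+c\,r\log n}-C_\omega r^{1/5}.$$

*(b) Let $r_e=0$ and $r_m=r_n\in(0,\frac14]$. Then $\mathfrak R_{n,1}(\omega)\to0$ if and only if $r_n\log n\to0$. If $r_n\log n\to\infty$, then $\liminf_n\mathfrak R_{n,1}(\omega)\ge\frac12$.*

*Proof.* See Appendix A.5.

■ **Example (ATE versus threshold).** In part (a), take $r=(\log n)^{-1/2}$. The scores are exactly unbiased and the outcome model is uniformly consistent. The feasible and oracle ATE estimates differ by $O_P(r/\sqrt n)$, so the two ATE posteriors merge. On the same data, the distance between the two threshold posteriors tends to one. Hence the term $\sqrt n\,r_n^2$ in (1) cannot be replaced by the product $\sqrt n\,r_mr_e$ for treatment rules, even with consistent nuisances.

Next, let $\theta^\star=\mathbb 1\{\tau>0\}$ and $\mathrm{Reg}(\theta)=\mathbb E[\,|\tau(X)|\,\mathbb 1\{\theta(X)\ne\theta^\star(X)\}]$. For $\kappa>0$, put $M_n=L\,(n/L)^{1/(\kappa+2)}$ and consider two further conditions.

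- **(M1) Margin.** $P(|\tau(X)|\le t)\le(Bt)^\kappa$ for all $t>0$.
- **(M2) Prior mass.** $\pi\{\theta:\mathrm{Reg}(\theta)\le M_n/n\}\ge\exp(-\omega M_n)$.

**Theorem 4 (The optimal exponent under a margin condition).**

*(a) Under (A1)–(A3), (M1) and (M2), with $C$ also depending on $\kappa$,*
$$\mathbb E\,\mathrm{TV}(q_{n,\mathrm{fe}},q_{n,\mathrm{or}})\le C\{(r_m+r_e)L+r_mr_eM_n\}.$$

*(b) Fix $\kappa$ and $\omega$. Let $r_m,r_e\in(0,\frac14]$ satisfy $r_mr_e\,n^{1/(\kappa+2)}\to\infty$. There are two-rule classes with uniform priors, and nonrandom nuisance estimates, all depending on $n$, with the following property. Every procedure $Q$ has $\sup_P\mathbb E_P\mathrm{TV}(Q,q_{n,\mathrm{or}})\ge\frac12-o(1)$, where the supremum is over laws satisfying the assumptions of (a).*

*Proof.* See Appendix A.6.

■ **Example (a linear effect).** Take $\Theta_1$ with its uniform prior, uniform $X$, $\tau(x)=\frac12-x$ and fixed $\omega$. Then (M1) holds with $\kappa=1$, and (M2) holds for large $n$. Nuisance errors of order $o(n^{-1/6}(\log n)^{-1/3})$ therefore suffice.

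**Remark 1 (Why the sup norm is needed).** In Theorem 3(a), restrict the prior to $t\le\delta_n$, where $n\delta_n\to\infty$. Use $\hat m_a(x)=-r\,\mathbb 1\{x\le\delta_n\}$ with $r=(\log n\delta_n)^{-1/2}$. Only units in $[0,\delta_n]$ affect the posteriors. Conditioning on their number shows that the distance tends to one, although the $L^2$ error is at most $\sqrt{\delta_n}$. So no $L^2$ rate slower than $n^{-1/2}$ suffices for all priors.

**Remark 2 (Why some continuous noise is needed).** Take $n=2$ and a uniform prior on the two constant rules. Let $2A-1$ and $Y$ be independent fair signs, with $\hat e=\frac12$ and $\hat m_a=-r$. With probability $\frac14$, the oracle loss is tied and the feasible loss is not. The expected distance thus has a limit of at least $\frac18$ as $\omega\to\infty$, for every $r>0$.

**Conclusion:** Under (A1)–(A3), the stability result of [1] extends to treatment rules without any Gaussian limit. The optimal bound that is uniform over priors and learning rates adds a term of order $(r_m+r_e)L$ to the product of nuisance errors. Appendix B lists the limitations.

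## A Proofs

### A.1 Perturbing a binary maximizer

Let $\mathcal V\subset\{0,1\}^N$ have at most $\exp(L)$ elements, where $L\ge1$, and let $\phi:\mathcal V\to\mathbb R$ be arbitrary. Write $V(y)=v$ if $v$ is the unique maximizer of $\langle y,v\rangle+\phi(v)$. Each set $\{V=v\}$ is convex. Ties lie on finitely many hyperplanes, so they have probability zero below.

For each $v$, define a closed convex cone and the distance to it:
$$\mathcal K_v=\{y:\langle y,v-u\rangle\ge0\text{ for all }u\in\mathcal V\text{ with }\phi(u)\ge\phi(v)\},\qquad f_v(y)=\operatorname{dist}(y,\mathcal K_v).$$
The function $f_v$ is convex, positively homogeneous, subadditive and 1-Lipschitz. Moreover,
$$V(y)=v\quad\Longrightarrow\quad f_v(y)=0.\tag{3}$$

**Lemma 1 (Comparison and concentration).** *Let $G$ be a standard Gaussian vector and $\gamma_v=\mathbb Ef_v(G)$. Let $y=D\circ G+R$, where $D$ is deterministic and $R$ is independent of $G$ with independent centered coordinates. If $|D_i|,|R_i|\le s$ for all $i$, then*
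$$\min_i|D_i|\,\gamma_v\le\mathbb Ef_v(y)\le4s\gamma_v,\qquad\mathbb E\max_v\{f_v(y)-\mathbb Ef_v(y)\}^2\le Cs^2L.$$

*Proof.* The map $D\mapsto\mathbb Ef_v(D\circ G)$ is convex and invariant under sign changes, hence nondecreasing in each $|D_i|$. Together with Jensen's inequality over $R$, this gives the lower bound.

Let $\varsigma$ be a vector of fair signs and $R'$ an independent copy of $R$. The same monotonicity and Jensen's inequality give
$$\mathbb Ef_v(R)\le\mathbb Ef_v(\varsigma\circ(R-R'))\le2s\,\mathbb Ef_v(\varsigma)\le2s\gamma_v/\mathbb E|G_1|\le3s\gamma_v.$$
Subadditivity gives the upper bound.

We use two standard inequalities [23, Ch. 5]. A 1-Lipschitz function of a standard Gaussian vector has deviations from its mean with tails at most $2\exp(-ct^2)$. By Talagrand's inequality, so does a convex 1-Lipschitz function of independent variables in $[-1,1]$. Apply the first to $f_v(y)$ given $R$, and the second to $\mathbb E[f_v(y)\mid R]$. A union bound over $v$ finishes the proof. ∎

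**Lemma 2 (Perturbations controlled by the cones).** *Let $\xi=R+D\circ Z$, where $Z$ is a standard Gaussian vector independent of the random triple $(R,D,\Delta)$, and $\min_i|D_i|\ge s_0>0$. Suppose that a constant $\rho\le\frac12$ and a random variable $T\ge0$ satisfy*
$$f_v(\pm\Delta)\le\rho\,\{f_v(\xi)+T\}\qquad\text{for all }v.\tag{4}$$
*Then $P\{V(\xi+\Delta)\ne V(\xi)\}\le C\rho\sqrt{L\,\mathbb ET^2}/s_0$.*

*Proof.* **Step 1 (Gaussian shifts).** Let $E$ be a Borel set with $p=P(Z\in E)>0$, and put $\mu=\mathbb E[Z\mid Z\in E]$. Jensen's inequality gives
$$\exp(|\mu|^2)\le\mathbb E[\exp\langle\mu,Z\rangle\mid Z\in E]\le\exp(|\mu|^2/2)/p,$$
so $|\mu|\le\sqrt{2\log(1/p)}$. A change of measure and Jensen's inequality give $P(Z-h\in E)\ge p\exp(-\langle h,\mu\rangle-|h|^2/2)$. Therefore
$$p-P(Z-h\in E)\le p\,|h|\,\{1+\sqrt{2\log(1/p)}\}.$$
For $|h|\le1$, this follows from $1-\exp(-x)\le x$. For $|h|>1$, it is trivial.

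**Step 2 (Choice of the shift).** Condition on $(R,D,\Delta)$. Let $\Delta+h_v$ be the projection of $\Delta$ onto $\mathcal K_v$, so that $|h_v|=f_v(\Delta)$. By Moreau's decomposition, $h_v$ is a nonnegative combination of vectors $v-u$. By (2), $\langle h_v,v-u'\rangle\ge0$ for *every* $u'\in\mathcal V$. Hence
$$\{V(\xi-h_v)=v\}\subset\{V(\xi)=v\}.$$
Now suppose that $V(\xi+\Delta)=u\ne v$ with $\phi(u)\ge\phi(v)$. Since $\Delta+h_v\in\mathcal K_v$,
$$\langle\xi-h_v,v-u\rangle+\phi(v)-\phi(u)\le\langle\xi+\Delta,v-u\rangle+\phi(v)-\phi(u)<0.$$
Thus $v$ does not maximize at $\xi-h_v$.

**Step 3 (Changes that do not lower the offset).** Let $E_1$ be the event that $V(\xi+\Delta)\ne V(\xi)$ and $\phi(V(\xi+\Delta))\ge\phi(V(\xi))$. Let $p_v$ be the conditional probability that $V(\xi)=v$. By Step 2, and Step 1 with the shift $(h_{v,i}/D_i)_i$,
$$P(E_1\mid R,D,\Delta)\le\sum_v\big[p_v-P\{V(\xi-h_v)=v\mid R,D,\Delta\}\big]\le\frac1{s_0}\sum_vp_vf_v(\Delta)\{1+\sqrt{2\log(1/p_v)}\}.$$
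We have $\sum_vp_v\log(1/p_v)\le L$. Cauchy–Schwarz and averaging give
$$P(E_1)\le s_0^{-1}(1+\sqrt{2L})\,\{\mathbb Ef_{V(\xi)}(\Delta)^2\}^{1/2}.$$
By (3) and (4), $f_{V(\xi)}(\Delta)\le\rho T$.

**Step 4 (The remaining changes).** Repeat Steps 2 and 3, starting from $\xi+\Delta=(R+\Delta)+D\circ Z$ with perturbation $-\Delta$. This covers all remaining changes, and it suffices to bound $f_v(-\Delta)$ for $v=V(\xi+\Delta)$. By (3) and subadditivity, $f_v(\xi)\le f_v(-\Delta)$. Then (4) and $\rho\le\frac12$ give $f_v(-\Delta)\le2\rho T$. ∎

**Lemma 3 (Deterministic perturbations).** *Let $\xi=R+D\circ Z$ be as in Lemma 2, and put $\tilde Z=\operatorname{sign}(D)\circ Z$. For deterministic $b$,*
$$P\{V(\xi+b)\ne V(\xi)\}\le\frac{\|b\|_\infty}{s_0}\int_0^1\mathbb E\langle\tilde Z,V(\xi+tb)\rangle\,dt.$$

*Proof.* Condition on $(R,D)$ and absorb the signs of $D$ into $Z$. The function $F_i(y)=P\{V_i(y+D\circ Z)=1\}$ is smooth, with
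$$\partial_iF_i(y)=\mathbb E[Z_iV_i(y+D\circ Z)]/D_i.$$
Raising coordinate $i$ adds the same amount to the objective of every $v$ with $v_i=1$ and leaves the others unchanged. So the maximizer changes only if $V_i$ moves from 0 to 1. Hence $\partial_iF_i\ge0$, and a move along coordinate $i$ changes the maximizer with probability equal to the absolute change in $F_i$.

Divide the segment from $R$ to $R+b$ into $H$ equal pieces, and traverse each piece one coordinate at a time. A union bound, followed by $H\to\infty$, bounds the probability by $\int_0^1\sum_i|b_i|\,\partial_iF_i(R+tb)\,dt$. Finally, use $|b_i|\le\|b\|_\infty D_i/s_0$. ∎

### A.2 Proof of Theorem 1

**Step 1 (Coupling).** Given the covariates, let $\mathcal V$ contain the patterns $v=(\theta(X_i))_{i\le n}$ with prior mass $\pi_v>0$. The density of $q_y$ with respect to $\pi$ depends only on the pattern. Total variation can therefore be computed on $\mathcal V$.

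Let $(g_v)$ be independent standard Gumbel variables, independent of the data, and use the offsets $(\log\pi_v+g_v)/\omega$. By the Gumbel-max identity, $V(y)$ has the law of the pattern under $q_y$. Hence
$$\mathbb E\,\mathrm{TV}(q_{n,\mathrm{fe}},q_{n,\mathrm{or}})\le P\{V(\hat\Gamma)\ne V(\Gamma)\}.$$

**Step 2 (Decomposition).** For $i\in I_k$, put $\delta_a=(\hat m_a-m_a)(X_i)$ and $\sigma_i=\sigma_{A_i}(X_i)$. On an enlarged probability space, write $Z_i=(Z_i'+Z_i'')/\sqrt2$ with independent standard Gaussians. Then $\hat\Gamma_i-\Gamma_i=b_i+\Delta_i^1+\Delta_i^2+\Delta_i^3$, where
$$b_i=(\hat e-e)(X_i)\Big\{\frac{\delta_1}{\hat e(X_i)}+\frac{\delta_0}{1-\hat e(X_i)}\Big\},\tag{5}$$
$$\Delta_i^1=\delta_1-\delta_0-\hat w_i\delta_{A_i}-b_i+(\hat w_i-w_i)\zeta_i,$$
$$\Delta_i^2=(\hat w_i-w_i)\sigma_iZ_i'/\sqrt2,\qquad\Delta_i^3=(\hat w_i-w_i)\sigma_iZ_i''/\sqrt2.$$
We have $|b_i|\le2Br_mr_e$, $|\hat w_i-w_i|\le B^2r_e$ and $|\Delta_i^1|\le C(r_m+r_e)$. Given $X_i$ and the training data, $\Delta_i^1$ is centered.

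Restricting these four vectors to each fold gives $4K$ pieces. The vector $\hat\Gamma$ is the average of the vectors $\Gamma+4K\cdot(\text{piece})$. Since the sets $\{V=v\}$ are convex,
$$P\{V(\hat\Gamma)\ne V(\Gamma)\}\le\sum_{\text{pieces}}P\{V(\Gamma+4K\cdot\text{piece})\ne V(\Gamma)\}.\tag{6}$$

For a piece on fold $k$, condition on all covariates, the other folds, any training randomness and $(g_v)$. On $I_k$, we have $\Gamma_i=\tau(X_i)+\xi_i$ with $\xi_i=w_i(\sigma_iZ_i+\zeta_i)$.

Among patterns with the same restriction to $I_k$, only the best can win. It is almost surely unique, and it does not depend on the coordinates in $I_k$. We may thus work with the restricted patterns and absorb $\tau$ and the other folds into $\phi$. Appendix A.1 applies, with $N=|I_k|$.

**Step 3 (Centered pieces).** Let $\Delta$ be $4K$ times one of $\Delta^1,\Delta^2,\Delta^3$ on $I_k$. Apply Lemma 1 to $\xi$, $\pm\Delta^2$ and $\pm\Delta^3$ conditionally on the treatments. Apply it to $\pm\Delta^1$ without this extra conditioning. Since $|w_i\sigma_i|\ge1/B$, there are $T_1,T_2\ge0$ with $\mathbb ET_j^2\le CL$ such that, for all $v$,
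$$f_v(\pm\Delta)\le C(r_m+r_e)(\gamma_v+T_1),\qquad\gamma_v\le B\{f_v(\xi)+T_2\}.$$
This gives (4) with $\rho=C(r_m+r_e)$ and $T=T_1+T_2$. If $\rho>\frac12$, the theorem is trivial.

Otherwise, apply Lemma 2 with $D_i=w_i\sigma_i/\sqrt2$. As its independent Gaussian vector, use $Z''$ for $\Delta^1$ and $\Delta^2$, and use $Z'$ for $\Delta^3$. Each centered piece contributes at most $C(r_m+r_e)L$ to (6).

**Step 4 (Bias pieces).** Let $b^{(k)}$ equal $4Kb$ on $I_k$ and zero elsewhere. Apply Lemma 3 with $D_i=w_i\sigma_i$, so that $\tilde Z_i=\operatorname{sign}(w_i)Z_i$. After averaging, this piece contributes at most
$$Cr_mr_e\int_0^1\mathbb E\sum_{i\in I_k}\tilde Z_i\,V_i(\Gamma+tb^{(k)})\,dt.\tag{7}$$
Given the covariates, the $\tilde Z_i$ are independent standard Gaussians. Dudley's bound for VC classes gives $\mathbb E\max_{v\in\mathcal V}\sum_{i\in I_k}\tilde Z_iv_i\le C\sqrt{nd}$ [23, Ch. 8]. Summing in (6) proves the first claim.

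For the second claim, let $\mathcal V$ contain all patterns and start with zero offsets. The Gaussian noise outside $I_k$ now supplies the uniqueness used in Step 2. The rest is unchanged. ∎

### A.3 Maxima of random walks

**Lemma 4 (Common maxima).** *Let $\mathbf S_k=(S_k,\bar S_k)$ be a planar random walk from the origin. Assume its increments are i.i.d. and have atomless marginals. Let $J$ and $\bar J$ maximize $S$ and $\bar S$ on $\{0,\dots,m\}$. Put $\epsilon_k=P(S_k\bar S_k<0)$ and $\Lambda_m=\sum_{k=1}^m\epsilon_k/k$. Then*
$$P(J=\bar J)\le\frac1{1+\Lambda_m}.$$

*Proof.* **Step 1 (Renewal structure).** Let $\mathcal C=(0,\infty)^2$. Call $k\ge1$ a *ladder epoch* if $\mathbf S_k-\mathbf S_j\in\mathcal C$ for all $0\le j<k$. Let $u_k^+$ be the probability of this event. Define $u_k^-$ in the same way for $-\mathbf S$, and set $u_0^\pm=1$. Splitting at the common maximum and reversing the later increments gives
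$$P(J=\bar J)=\sum_{j=0}^mu_j^+u_{m-j}^-.$$
Since $\mathcal C+\mathcal C\subset\mathcal C$, the ladder epochs form a possibly defective renewal process. If $F$ is the generating function of the first epoch, then $\sum_ku_k^+s^k=1/(1-F(s))$. Expanding the logarithm gives
$$\log\sum_{k\ge0}u_k^+s^k=\sum_{k\ge1}s^k\sum_{j\ge1}\frac1jP(k\text{ is the }j\text{th ladder epoch}).\tag{8}$$

**Step 2 (Cyclic shifts).** Call a cyclic shift of the first $k$ increments *good* if $k$ is a ladder epoch for the shifted sequence. Let $N_k$ count the good shifts.

Suppose the unshifted sequence is good. The shift ending with increment $i$ has terminal sums $\mathbf S_i-\mathbf S_j$ for $0\le j<i$, and $\mathbf S_i+(\mathbf S_k-\mathbf S_j)$ for $i\le j<k$. It is therefore good exactly when $i$ is a ladder epoch. So $N_k$ equals the number of ladder epochs up to $k$.

By cyclic exchangeability, the coefficient of $s^k$ in (8) equals
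$$\mathbb E\Big[\frac{\mathbb 1\{\text{the unshifted sequence is good}\}}{N_k}\Big]=\frac{P(N_k\ge1)}k\le\frac{P(\mathbf S_k\in\mathcal C)}k.$$
The same argument applies to $-\mathbf S$. Exponentiation preserves coefficientwise inequalities between nonnegative series. Thus $P(J=\bar J)$ is at most the coefficient of $s^m$ in $\exp\{\sum_k(1-\epsilon_k)s^k/k\}$.

**Step 3 (Second moment).** Draw a uniform permutation of $m$ objects, and independently mark each cycle of length $k$ with probability $\epsilon_k$. By the cycle index formula, the coefficient in Step 2 is the probability that the number $N$ of marked cycles is zero. The standard moments of cycle counts give
$$\mathbb EN=\Lambda_m,\qquad\mathbb EN(N-1)=\sum_{j+k\le m}\frac{\epsilon_j\epsilon_k}{jk}\le\Lambda_m^2.$$
Cauchy–Schwarz yields $P(N\ge1)\ge\Lambda_m/(1+\Lambda_m)$. ∎

**Lemma 5 (Near-maxima).** *Let $S$ have i.i.d. increments $2(G+\beta W)$, where $G\sim\mathcal N(0,1)$, $W$ is an independent fair sign and $\beta\ge0$. Let $J$ maximize $S$ on $\{0,\dots,n\}$. For $x>0$ and integers $M\ge0$,*
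$$\mathbb E\,\#\{0\le k\le n:|k-J|>M,\ S_J-S_k\le x\}\le\frac{Cx(1+x)^2}{\sqrt{M+1}}.$$

*Proof.* Sparre Andersen's theorem [20, Ch. XII] gives
$$u_j:=P(S_1,\dots,S_j<0)=\binom{2j}{j}4^{-j}\asymp(j+1)^{-1/2}.$$
Put $j_0=\lceil x^2\rceil$. Then $P(S_{j_0}<-x)\ge c$. By Harris's inequality, two decreasing events of independent variables are positively correlated. Hence $P(S_1,\dots,S_{j_0}<0,\ S_{j_0}<-x)\ge cu_{j_0}$. Concatenating paths gives $u_j\ge u_{j_0+j}\ge cu_{j_0}P(\max_{i\le j}S_i\le x)$, so
$$P\big(\max_{i\le j}S_i\le x\big)\le C(1+x)u_j.\tag{9}$$

Fix $1\le l\le m$ and set $j=\lfloor l/3\rfloor$. The event $\{S_1,\dots,S_m<0,\ S_l\ge-x\}$ implies four events:

1. $S_1,\dots,S_j<0$;
2. $S_{l-i}-S_l\le x$ for all $i\le j$;
3. $S_{l+i}-S_l\le x$ for all $i\le m-l$;
4. $S_l\in[-x,0]$.

The first three depend on disjoint blocks of increments. They leave out $l-2j\ge l/3$ increments, whose sum has density at most $C/\sqrt l$. By (9) and symmetry, the probability of the event is at most
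$$Cx(1+x)^2\,l^{-3/2}(m-l+1)^{-1/2}.$$
Sum over $M<l\le m$, splitting at $l=m/2$. The sum is at most $Cx(1+x)^2(M+1)^{-1/2}u_m$.

The event $J=i$ is the intersection of two independent events. One concerns the first $i$ increments and has probability $u_i$. The other is that the restarted walk stays negative for $m=n-i$ steps. Since $\sum_iu_iu_{n-i}=1$, summing over $i$ bounds the count to the right of $J$. Time reversal bounds the count to the left. ∎

### A.4 Proof of Theorem 2

The last inequality follows from Theorem 1, and the middle one is immediate. We prove the first.

**Step 1 (Two explanations of the same data).** Fix $0\le\alpha\le r_e$ and $0\le\beta\le r_m$, and write $U=2A-1$. Divide $[0,1]$ into $H$ equal intervals. Let $\lambda(x)\in\{\pm1\}$ be constant on each, with independent fair values. Define $P_\lambda\in\mathcal P$ by
$$e(x)=\frac{1+\alpha\lambda(x)}2,\qquad Y=\beta\lambda(X)+Z.$$
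Put $W=\lambda(X)U$ and $G=UZ$. After averaging over $\lambda$, the variables $X,U,W,G$ are independent. Here $U$ is a fair sign, $\mathbb EW=\alpha$ and $G\sim\mathcal N(0,1)$.

Let $\bar P$ be the resulting law of one observation. It has $e=\frac12$, $m_A=\alpha\beta U$ and $\zeta=\beta U(W-\alpha)$, so $\bar P\in\mathcal P$. The oracle scores under $P_\lambda$ and $\bar P$ are, respectively,
$$\Gamma=\frac{2G}{1+\alpha W},\qquad\bar\Gamma=2UY=2(G+\beta W).\tag{10}$$

With probability at least $1-n^2/H$, no two covariates share an interval. Hence $(X_i,U_i,W_i,G_i)_{i\le n}$ is within $n^2/H$ in total variation of an i.i.d. sample. The i.i.d. sample generates data with law $\bar P^{\otimes n}$. For any $Q$,
$$\mathrm{TV}(Q,q_\Gamma)+\mathrm{TV}(Q,q_{\bar\Gamma})\ge\mathrm{TV}(q_\Gamma,q_{\bar\Gamma}).$$
Taking expectations and letting $H\to\infty$ gives
$$\mathfrak R_{n,d}(\omega)\ge\tfrac12\,\mathbb E\,\mathrm{TV}(q_\Gamma,q_{\bar\Gamma}),\tag{11}$$
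where the pairs $(\Gamma_i,\bar\Gamma_i)$ are i.i.d. as in (10) and independent of the covariates.

**Step 2 (Sign disagreements).** Let $S_k$ and $\bar S_k$ be the partial sums of these scores. Given $W_1,\dots,W_k$, the sum $S_k$ is centered normal, and $\bar S_k/(2\sqrt k)\sim\mathcal N(\beta T_k,1)$ with $T_k=\sum_{i\le k}W_i/\sqrt k$. Comparing their probabilities of being positive gives $\epsilon_k\ge\mathbb E\Phi(\beta|T_k|)-\frac12$.

We have $\mathbb ET_k^2=1+\alpha^2(k-1)$ and $\mathbb ET_k^4\le C(1+\alpha^2k)^2$. The Paley–Zygmund inequality therefore gives
$$\epsilon_k\ge c\min\{1,\ \beta(1+\alpha\sqrt k)\}.\tag{12}$$

If $\beta=0$, then, given the $W_i$, the two sums are Gaussian linear forms in the directions $(1-\alpha W_i)_{i\le k}$ and $(1,\dots,1)$. Their signs differ with probability at least $\psi/4$, where $\psi$ is the angle between these directions. With $\bar W=\sum_{i\le k}W_i/k$,
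$$\sin^2\psi=\frac{\alpha^2(1-\bar W^2)}{1-2\alpha\bar W+\alpha^2}\ge\frac{\alpha^2}{4}(1-\bar W^2)^2.$$
Since $\mathbb E(1-\bar W^2)=(1-\alpha^2)(1-1/k)$, we obtain
$$\epsilon_k\ge c\alpha\qquad\text{for }k\ge2.\tag{13}$$

**Step 3 (Combining the groups).** Almost surely, every pattern of $\Theta_d$ has positive prior mass and both maximizing patterns are unique. As $\omega\to\infty$, the expectation in (11) thus converges to the probability that these patterns differ.

Let $n_l$ be the number of units in group $l$. Within that group, the two maximizers are the maximum times of the two walks, with units ordered by $X$. Given the covariates, the groups are independent. By Lemma 4, the patterns agree with conditional probability at most
$$\prod_l(1+\Lambda_{n_l})^{-1}\le\Big(1+\sum_l\Lambda_{n_l}\Big)^{-1}.$$

Put $m=\lceil n/(2d)\rceil\ge4$. Chebyshev's inequality gives $P(n_l<m)\le4d/n\le\frac12$. By Markov's inequality, with probability at least $\frac13$, at least $d/4$ groups have $n_l\ge m$. Hence
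$$\liminf_{\omega\to\infty}\mathfrak R_{n,d}(\omega)\ge c\min\{1,d\Lambda_m\}.$$

Take $(\alpha,\beta)=(r_e,r_m)$. Summing (12) over all $k\le m$ gives $d\Lambda_m\ge cr_mL$. Summing over $m/2<k\le m$ gives $d\Lambda_m\ge c\min\{1,r_mr_e\sqrt{nd}\}$. Finally, for $(\alpha,\beta)=(r_e,0)$, Eq. (13) gives $d\Lambda_m\ge cr_eL$. The largest of the three resulting bounds proves the theorem. ∎

### A.5 Proof of Theorem 3

**Step 1 (The two walks).** In part (a), the oracle score is $2G$ and the feasible score is $2(G+rU)$, where $G=UY$ is independent of $U$. This pair has the law (10) with $\alpha=0$ and $\beta=r$. Order the units by $X$, and let $J$ and $\bar J$ be the maximum times of the two walks. Lemma 4 and (12) give
$$P(J\ne\bar J)\ge\frac{cr\log n}{1+cr\log n}.$$

**Step 2 (Localization).** The $n+1$ gaps between the ordered covariates, including the end gaps, have lengths proportional to i.i.d. standard exponentials $E_0,\dots,E_n$. These are independent of the walks. The oracle posterior gives gap $k$ mass proportional to $E_k\exp(\omega S_k)$.

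Integrating Lemma 5 against $\omega\exp(-\omega x)\,dx$ gives
$$\mathbb E\sum_{|k-J|>M}\exp\{-\omega(S_J-S_k)\}\le C_\omega(M+1)^{-1/2}.$$
The posterior mass outside the window $\{|k-J|\le M\}$ is at most one, and at most
$$E_J^{-1}\sum_{|k-J|>M}E_k\exp\{-\omega(S_J-S_k)\}.$$
It is therefore at most the square root of this expression. Condition on the walk, and use $\mathbb EE_0^{-1/2}<\infty$ and Jensen's inequality. The expected mass outside the window is at most $C_\omega(M+1)^{-1/4}$. The same holds for the feasible posterior around $\bar J$.

**Step 3 (Separation).** Take $M=\lfloor r^{-4/5}\rfloor$. Suppose $0<|J-\bar J|\le2M$. The increments of the two walks differ by $2r$ in absolute value, and $\bar S_{\bar J}\ge\bar S_J$. Hence $S_J-S_{\bar J}\le4rM\le4r^{1/5}$. By Lemma 5 with window size zero, this has probability at most $Cr^{1/5}$.

If $|J-\bar J|>2M$, the two windows are disjoint. The distance is then at least one minus the two masses outside them. Therefore
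$$\mathbb E\,\mathrm{TV}(q_{n,\mathrm{fe}},q_{n,\mathrm{or}})\ge P(J\ne\bar J)-C_\omega r^{1/5},$$
which proves (a).

**Step 4 (All procedures).** Sufficiency in (b) follows from Theorem 1. For necessity, apply (11) and part (a) with $\alpha=0$ and $\beta=\min\{r_n,(\log n)^{-1/2}\}$. This gives
$$\mathfrak R_{n,1}(\omega)\ge\frac12\cdot\frac{c\beta\log n}{1+c\beta\log n}-o(1).$$
If $r_n\log n\not\to0$, the right side is bounded away from zero along a subsequence. If $r_n\log n\to\infty$, it tends to $\frac12$. ∎

### A.6 Proof of Theorem 4

**Step 1 (Reduction).** For (a), we only need to show that the integrand in (7) is at most $CM_n$. Put $u=(L/n)^{1/(\kappa+2)}$, so that
$$M_n=L/u=nu^{\kappa+1}.$$
Let $\bar b=8KBr_mr_e$, which bounds $\|b^{(k)}\|_\infty$. If $\bar b>u/2$, then $r_mr_eM_n\ge c$ and the claim is trivial. Assume $\bar b\le u/2$.

Fix $k$ and $t$, and write $y=\Gamma+tb^{(k)}$ and $V=V(y)$. Given the data, $V$ is the pattern of a draw from $q_y$. Let $v^\star$ be the pattern of $\theta^\star$, and set $h=\mathbb E|V-v^\star|^2$. Write $\xi_i=\Gamma_i-\tau(X_i)$ for all $i\le n$.

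Given the covariates, the variables $\langle\xi,v-v^\star\rangle/|v-v^\star|$, for $v\in\mathcal V\setminus\{v^\star\}$, are sub-Gaussian with constant $C$. Their maximal square has expectation at most $CL$. The same holds with $(\tilde Z_i\mathbb 1\{i\in I_k\})_i$ in place of $\xi$. Since $\mathbb E\tilde Z_iv_i^\star=0$, Cauchy–Schwarz gives
$$\mathbb E\langle\xi,V-v^\star\rangle\le C\sqrt{Lh},\qquad\mathbb E\sum_{i\in I_k}\tilde Z_iV_i\le C\sqrt{Lh}.\tag{14}$$

**Step 2 (Contraction).** Let $\pi'$ be $\pi$ conditioned on $\{\mathrm{Reg}\le M_n/n\}$. Let $V'$ be the pattern of a draw from $\pi'$ that is independent of the data, and put $h'=\mathbb E|V'-v^\star|^2$.

By (M2), $\mathrm{KL}(\pi'\|\pi)\le\omega M_n$. The Gibbs variational principle then gives $\mathbb E\langle y,V\rangle\ge\mathbb E\langle y,V'\rangle-M_n$.

Define $\mathcal R(v)=\sum_i\tau(X_i)(v_i^\star-v_i)=\sum_i|\tau(X_i)|\,|v_i-v_i^\star|$. We have $\mathbb E\mathcal R(V')\le M_n$ and $\mathbb E\langle\xi,V'-v^\star\rangle=0$. With (14), these facts yield
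$$\mathbb E\mathcal R(V)\le2M_n+C\sqrt{Lh}+\bar b\,(h+h').$$

For every binary $v$,
$$u\,|v-v^\star|^2\le\mathcal R(v)+u\,\#\{i:|\tau(X_i)|\le u\}.$$
By (M1), the last term has expectation at most $B^\kappa M_n$. Hence $uh'\le CM_n$, and
$$uh\le CM_n+C\sqrt{Lh}+uh/2.$$
Since $M_n=L/u$, this gives $h\le CL/u^2$. By (14), the integrand in (7) is at most $CL/u=CM_n$. This proves (a).

**Step 3 (Lower bound).** Take $\alpha=r_e$, $\beta=r_m$ and $\delta=(\alpha\beta)^\kappa$, with $X$ uniform on $[0,1]$.

- On $[0,\delta]$, use $P_\lambda$ and $\bar P$ from Appendix A.4, with $-\alpha\beta U/2$ added to the outcome. Set $\hat m_A=-\alpha\beta U/2$.
- On $(\delta,1]$, let $e=\frac12$ and $Y=-U/2+Z$ under both laws. Set $\hat m_A=-U/2$.

With $\hat e=\frac12$, (A1)–(A3) hold. On $[0,\delta]$, the effect is $-\alpha\beta$ under $P_\lambda$ and $+\alpha\beta$ under $\bar P$. Elsewhere it is $-1$. So (M1) holds.

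Let $\Theta=\{0,\mathbb 1_{[0,\delta]}\}$, with the uniform prior. This class contains $\theta^\star$ under each law, so (M2) holds for large $n$.

Under $P_\lambda$ and $\bar P$, the oracle log-odds of the second rule have means $-\omega n\delta\alpha\beta$ and $+\omega n\delta\alpha\beta$, respectively. Their standard deviations are $O(\omega\sqrt{n\delta})$. By assumption, $n\delta(\alpha\beta)^2=n(\alpha\beta)^{\kappa+2}\to\infty$. The log-odds thus tend in probability to $-\infty$ and $+\infty$, and the distance between the two oracle posteriors tends to one. The mixture argument leading to (11) now proves (b). ∎

## B Limitations

The upper bounds require sup-norm nuisance accuracy and the noise model (A2). Remarks 1 and 2 show that neither can simply be dropped, but they do not show that (A2) is the weakest possible condition.

Theorem 2 establishes optimality of a bound that is uniform in the learning rate. At a fixed learning rate and large $d$, a smaller bound may hold. Theorem 4 determines the nuisance exponent but leaves a logarithmic gap.

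Learning rates calibrated on the same data are not covered. Finally, closeness to the oracle posterior does not by itself give frequentist coverage of credible sets.
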